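# Oracle Complexity of Variational Inequalities Governed by Boundedly Lipschitzian Gradients: When Acceleration Is Possible

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the variational inequality $\mathrm{VI}(C,F)$ in a real Hilbert space, where $F$ is the gradient of an $\eta$-strongly convex function and is $\kappa(r)$-Lipschitzian on the ball of radius $r$ about the solution. The function $\kappa$ may grow arbitrarily fast. Put $M(r)=\min\{\sqrt{\kappa(r)/\eta},\ \inf_{\rho>0}(\kappa(\rho)/\eta+r^2/\rho^2)\}$. If operations on $C$ are not counted, then $O(\int_\varepsilon^{4D}M(r)\,dr/r)$ first-order oracle calls reduce the distance to the solution from $D$ to $\varepsilon$. Conversely, for unconstrained problems in infinite dimension with $\kappa\ge2\eta$, every randomized algorithm needs $\Omega(\int_\varepsilon^{D/4}M(r)\,dr/r)-1$ calls. Thus the complexity is determined up to absolute factors in the number of calls and in $D$. In particular, smoothness on a ball of radius $D/8$ alone does not allow the accelerated rate on the way to that ball. We also prove an analogue for unconstrained convex problems with general moduli of continuity. Finally, we give a self-adaptive algorithm that needs no constants and loses only logarithmic factors, and a half-space version for a smooth constraint having a Lagrange multiplier.

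## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $F:H\to H$. The problem $\mathrm{VI}(C,F)$ asks for $x^*\in C$ such that
$$\langle Fx^*,x-x^*\rangle\ge0,\qquad \forall x\in C.\tag{1}$$
We write $S(u,r)$ for the closed ball with center $u$ and radius $r$. An operator is *boundedly Lipschitzian* if it is Lipschitzian on every bounded set. He and Xu showed that this condition can replace the global Lipschitz condition of the classical theory.

**Theorem 1** (see [1]). *Let $F$ be boundedly Lipschitzian and $\eta$-strongly monotone. Then (1) has a unique solution. Let $u\in C$, $r\ge\|Fu\|/\eta$, $C_r=C\cap S(u,r)$, and let $\kappa_r$ be a Lipschitz constant of $F$ on $C_r$. For $0<\lambda<2\eta/\kappa_r^2$, the iterates of $P_{C_r}(I-\lambda F)$ converge strongly to the solution.*

Yang and He [2] replaced $P_{C_r}$ by projections onto a ball and onto Fukushima's half-spaces [3], and they removed the need to know $\kappa_r$. He, Liu and Gibali [4] also dispensed with $\eta$. These convergence theorems do not say what the weaker hypothesis costs. A boundedly Lipschitzian operator has a different Lipschitz constant at each scale. Which of these constants must an algorithm pay for?

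We answer this question for potential operators. Let $\kappa:(0,\infty)\to[\eta,\infty]$ be nondecreasing and not identically infinite, and fix $x_0\in C$. The class $\mathcal P(\eta,\kappa,D)$ consists of the problems in which $f:H\to\mathbb R$ is continuous and $\eta$-strongly convex, $Fx\in\partial f(x)$ for all $x$, and (1) has a solution $x^*$ with $\|x_0-x^*\|\le D$ and
$$\|Fx-Fy\|\le\kappa(r)\|x-y\|,\qquad\forall r>0,\ \forall x,y\in S(x^*,r).\tag{2}$$
Every problem with a boundedly Lipschitzian and strongly monotone gradient belongs to such a class. An *oracle call* at $x$ returns $f(x)$ and $Fx$. We count only these calls; projections and linear minimizations over $C$ intersected with balls are free. Define
$$M(r)=\min\Big\{\sqrt{\frac{\kappa(r)}\eta},\ \inf_{\rho>0}\Big(\frac{\kappa(\rho)}\eta+\frac{r^2}{\rho^2}\Big)\Big\},\qquad \Phi(\varepsilon,D)=\int_\varepsilon^D M(r)\,\frac{dr}r.\tag{3}$$
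The function $M$ is finite, nondecreasing and at least $1$. Our main result is the following.

**Theorem 2.** *Let $0<\varepsilon\le D/4$.*

*(i) For every $C$, a deterministic algorithm that knows $\eta,\kappa,D$ finds a point of $S(x^*,\varepsilon)$ for every problem in $\mathcal P(\eta,\kappa,D)$ with at most $480\,\Phi(\varepsilon,4D)$ calls.*

*(ii) Let $H$ be infinite-dimensional, $C=H$ and $\kappa\ge2\eta$. Suppose that a randomized algorithm makes at most $T$ calls and, for every problem in $\mathcal P(\eta,\kappa,D)$, finds a point of $S(x^*,\varepsilon)$ with probability at least $1/2$. Then $T+1\ge c_0\,\Phi(\varepsilon,D/4)$, where $c_0>0$ is an absolute constant.*

The two terms of $M$ are the costs of two ways to halve a distance $r$. One can accelerate and pay for the Lipschitz constant at radius $r$. One can also give up acceleration and pay only for the constant on a smaller ball. Part (ii) says that no method combines these two advantages.

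**Corollary 3.** *In the setting of Theorem 2(ii), let $T^*$ be the least possible $T$.*

*(i) Let $\kappa(r)=2\eta(1+r)^p$ with $p>0$, $D\ge8$ and $\varepsilon\le1$. Up to factors depending only on $p$,*
$$T^*+1\asymp\ln\frac1\varepsilon+\begin{cases}D^{p/2},&p\le2,\\ D^{2p/(p+2)},&p\ge2.\end{cases}$$

*(ii) Let $\kappa(r)=L_0$ for $r\le\rho$ and $\kappa(r)=L\in[L_0,\infty]$ for $r>\rho$. Let $\varepsilon\le\rho\le D/8$. Up to absolute factors,*
$$T^*+1\asymp\int_\rho^D\min\Big\{\sqrt{\frac L\eta},\ \frac{L_0}\eta+\frac{r^2}{\rho^2}\Big\}\frac{dr}r+\sqrt{\frac{L_0}\eta}\,\ln\frac\rho\varepsilon .$$
*For $L=\infty$ the integral is of order $(L_0/\eta)\ln(D/\rho)+D^2/\rho^2$.*

The same alternative holds without strong convexity and beyond the Lipschitz scale. Let $w:(0,\infty)^2\to[0,\infty]$ be nondecreasing in both arguments, with $w(r,\tau)/\tau$ nonincreasing in $\tau$. Let $\mathcal Q(w,D)$ consist of the problems with $C=H$, $f$ continuous and convex, $Fx\in\partial f(x)$, $Fx^*=0$, $\|x_0-x^*\|\le D$, and
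$$\|Fx-Fy\|\le w(r,\|x-y\|)\quad\text{for all $r>0$ and distinct }x,y\in S(x^*,r).$$
Put
$$E(r,n)=\frac r{\sqrt n}\min\Big\{w\Big(r,\frac r{n^{3/2}}\Big),\ w\Big(\frac r{\sqrt n},\frac r{\sqrt n}\Big)\Big\}.\tag{4}$$

**Theorem 4.** *Let $n\ge1$ be an integer with $E(2D,n)<\infty$.*

*(i) A deterministic algorithm that knows $w$ and $D$ finds, with $2n+2$ calls, a point $\hat x$ with $f(\hat x)-f(x^*)\le4E(2D,n)$ for every problem in $\mathcal Q(w,D)$.*

*(ii) Let $H$ be infinite-dimensional. For every randomized algorithm making at most $n$ calls, there is a problem in $\mathcal Q(w,D)$ on which its output satisfies $f(\hat x)-f(x^*)\ge10^{-6}E(D/4,75n)$ with probability at least $9/10$.*

For $w(r,\tau)=\kappa(r)\tau$ we have $E(r,n)=r^2\min\{\kappa(r)/n^2,\ \kappa(r/\sqrt n)/n\}$. For $w(r,\tau)=L\tau^\nu$ we recover the classical rate $n^{-(1+3\nu)/2}$.

Let us compare these results with earlier work. The case of constant $\kappa$ is classical [5, 6]. The two rates in Theorem 4(i) are also essentially known. The first is that of Nesterov's accelerated and universal methods [6, 7]. The second is that of Shor's normalized subgradient method [8]; see [6, Section 3.2] and Grimmer [9]. Further upper bounds under local smoothness appear in [10–12].

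On the side of lower bounds, Goujaud, Taylor and Dieuleveut [13] showed that a quadratic upper bound on $f-f(x^*)$ does not permit acceleration. Their class, however, requires no Lipschitz continuity of the gradient anywhere. Nearly matching bounds were recently found when the local Lipschitz constant is bounded by an affine function of $\|Fx\|$ [14, 15], and under a generalized Lipschitz condition on $f$ [16]. These classes differ from (2). To our knowledge, no matching lower bound was known for a general function $\kappa$.

The main new ingredient is the construction in Section 4. We start from a smoothed maximum of coordinates, as in [5, 17]. Near the solution we cover it by a much smoother convex function, tilted along a hidden direction so that the algorithm cannot see it. We then nest this construction over all scales.

Section 2 collects the tools. Section 3 gives the algorithm for known constants, a self-adaptive algorithm and a relaxed algorithm. Section 4 proves the lower bounds. We make no attempt to optimize absolute constants.

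## 2. Preliminaries

We use the following notation.

(i) $P_X$ is the metric projection onto a closed convex set $X$.

(ii) $f^*=f(x^*)$.

(iii) $b(x)=f(x)-f^*-\langle Fx^*,x-x^*\rangle$.

By (1), $b(x)\le f(x)-f^*$ on $C$. For problems in $\mathcal P(\eta,\kappa,D)$ we have the standard inequalities
$$b(x)\ge\frac\eta2\|x-x^*\|^2,\qquad x\in H,\tag{5}$$
$$f(x)\le f(y)+\langle Fy,x-y\rangle+\frac{\kappa(r)}2\|x-y\|^2,\qquad x,y\in S(x^*,r).\tag{6}$$

We use acceleration in the similar triangles form [18]. Given $A\ge0$, $L>0$, points $x,z$, and a closed convex set $X\ni x^*$, let $\alpha>0$ solve $L\alpha^2=A+\alpha$ and put
$$A'=A+\alpha,\quad y=\frac{Ax+\alpha z}{A'},\quad z'=P_X(z-\alpha Fy),\quad x'=\frac{Ax+\alpha z'}{A'}.\tag{7}$$

**Lemma 5** (cf. [7, 18]). *We have $1/(2\sqrt L)\le\sqrt{A'}-\sqrt A\le1/\sqrt L$. If $f$ is convex and*
$$f(x')\le f(y)+\langle Fy,x'-y\rangle+\frac L2\|x'-y\|^2+\delta,\tag{8}$$
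*then*
$$A'(f(x')-f^*)+\tfrac12\|z'-x^*\|^2\le A(f(x)-f^*)+\tfrac12\|z-x^*\|^2+A'\delta.\tag{9}$$

*Proof.* The first claim follows from $A'-A=\sqrt{A'/L}$. Let $l(v)=f(y)+\langle Fy,v-y\rangle$. Since $x'-y=\alpha(z'-z)/A'$, (8) gives
$$A'f(x')\le A\,l(x)+\alpha\,l(z')+\tfrac12\|z'-z\|^2+A'\delta.\tag{10}$$
The point $z'$ minimizes the $1$-strongly convex function $\alpha l+\frac12\|\cdot-z\|^2$ on $X$. Hence
$$\alpha\,l(z')+\tfrac12\|z'-z\|^2\le\alpha\,l(x^*)+\tfrac12\|z-x^*\|^2-\tfrac12\|z'-x^*\|^2.\tag{11}$$
Combining (10) and (11) with $l\le f$ yields (9). ∎

We also need the Moreau envelope with a different parameter in each block of variables.

**Lemma 6.** *Let $\Psi$ be convex on $\mathbb R^{d_1}\times\dots\times\mathbb R^{d_J}$ and $G_j$-Lipschitzian in the $j$th block. Its envelope with parameters $L_j>0$ is*
$$\psi(x)=\min_y\Big\{\Psi(y)+\sum_j\frac{L_j}2\|y^j-x^j\|^2\Big\}.$$

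*(i) The function $\psi$ is convex and $G_j$-Lipschitzian in the $j$th block, and $\nabla\psi$ is $(\max_jL_j)$-Lipschitzian.*

*(ii) $\Psi-\sum_jG_j^2/(2L_j)\le\psi\le\Psi$.*

*(iii) Two such functions that agree on $B(x)=\{y:\|y^j-x^j\|\le G_j/L_j\ \forall j\}$ have the same envelope at $x$.*

*(iv) For $J=1$, taking envelopes with parameters $L$ and $L'$ in succession gives the envelope with parameter $(1/L+1/L')^{-1}$. The envelope of an affine function differs from it by a constant.*

*Proof.* In the variables $\sqrt{L_j}\,x^j$, $\psi$ is an ordinary Moreau envelope, so it is convex with a $1$-Lipschitzian gradient [19]. At the minimizer $y$ we have $\nabla\psi(x)=(L_j(x^j-y^j))_j\in\partial\Psi(y)$, and the $j$th block of this vector has norm at most $G_j$. This proves (i) and shows that $y\in B(x)$, which gives (iii). Part (ii) follows from $L_j\tau^2/2-G_j\tau\ge-G_j^2/(2L_j)$. Part (iv) follows by minimizing a quadratic. ∎

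## 3. Iterative Algorithms

We first adapt Shor's method to constraints. Its usual analysis bounds the error by the growth of $f$ near $x^*$, which is linear when $Fx^*\ne0$. The following ball steps depend only on the growth of $b$. For $X=H$ they are normalized gradient steps; minimization over balls is also studied in [20].

**Lemma 7.** *Let $f$ be convex, and let $X\subset C$ be closed and convex with $u_0,x^*\in X$ and $\|u_0-x^*\|\le r$. Put $s=r/\sqrt n$ and choose*
$$u_{k+1}\in\operatorname{argmin}\{\langle Fu_k,y\rangle:\ y\in X\cap S(u_k,s)\},\qquad0\le k<n.\tag{12}$$
*Then either $u_n=x^*$, or there are $k<n$ and $p\in S(x^*,s)$ with $b(u_k)\le b(p)$ and $\|u_n-x^*\|\le\|u_k-x^*\|+s$. In particular, for problems in $\mathcal P(\eta,\kappa,D)$,*
$$\|u_n-x^*\|\le2s\sqrt{\kappa(s)/\eta}.\tag{13}$$

*Proof.* Suppose first that $\langle Fu_k,u_{k+1}-x^*\rangle>0$. For $0<\theta\le1$, the point $u_{k+1}+\theta(x^*-u_{k+1})$ lies in $X$ and has a smaller objective value in (12) than $u_{k+1}$. It therefore lies outside $S(u_k,s)$. Letting $\theta\to0$, we get $\|u_{k+1}-u_k\|=s$ and $\langle u_{k+1}-u_k,x^*-u_{k+1}\rangle\ge0$. Consequently
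$$\|u_{k+1}-x^*\|^2\le\|u_k-x^*\|^2-s^2.\tag{14}$$
If all $n$ steps are of this kind, then $u_n=x^*$.

Otherwise, let $k$ be the last index with $\langle Fu_k,u_{k+1}-x^*\rangle\le0$. By (14), $\|u_n-x^*\|\le\|u_{k+1}-x^*\|\le\|u_k-x^*\|+s$. Put $p=x^*+u_k-u_{k+1}\in S(x^*,s)$. Then $f(p)\ge f(u_k)+\langle Fu_k,x^*-u_{k+1}\rangle\ge f(u_k)$, so that
$$b(p)\ge b(u_k)+\langle Fx^*,u_{k+1}-x^*\rangle.\tag{15}$$
The last term is nonnegative by (1), so $b(u_k)\le b(p)$. Finally, (5) and (6) give $\eta\|u_k-x^*\|^2\le\kappa(s)s^2$, and (13) follows since $\kappa\ge\eta$. ∎

**Algorithm 8.** The input is $u\in C$, $r>0$, an integer $n\ge1$, and $\mu>0$. Set $X=C\cap S(u,r)$.

*Step 1.* Starting from $u_0=u$, compute $u_n$ by (12).

*Step 2.* Set $x=z=u_n$, $A=0$, $L=2^{-n}\mu$. Perform the following trial $4n$ times. Compute (7). If (8) holds with $\delta=0$, replace $(A,x,z)$ by $(A',x',z')$; otherwise double $L$.

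The output is the final $x$.

Algorithm 8 makes at most $10n$ calls, including one at its output.

**Lemma 9.** *Consider a problem in $\mathcal P(\eta,\kappa,D)$. Let $\|u-x^*\|\le r$ and $n\ge32M(2r)+|\log_2(\mu/\eta)|$. Then the output of Algorithm 8 lies in $C\cap S(x^*,r/2)$. If also $n\ge12\sqrt{\kappa(2r)/\eta}$, the output satisfies $f(x)-f^*\le\eta r^2/9$.*

*Proof.* The points $x,y,z$ and $x',z'$ always lie in $X\subset S(x^*,2r)$. By Lemma 5, throughout Step 2,
$$A(f(x)-f^*)+\tfrac12\|z-x^*\|^2\le\tfrac12\|u_n-x^*\|^2.\tag{16}$$

Assume first that $n\ge12\sqrt{\kappa(2r)/\eta}$. By (6), a trial is accepted whenever $L\ge\kappa(2r)$. The initial $L$ lies in $[4^{-n}\eta,\eta]$, so we always have $L\le2\kappa(2r)\le2^n\eta$. Hence at most $3n$ trials are rejected and at least $n$ are accepted. At the end, $A\ge n^2/(8\kappa(2r))$, and (16) gives
$$f(x)-f^*\le16\kappa(2r)r^2/n^2\le\eta r^2/9.$$
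By (5), $\|x-x^*\|\le r/2$.

In the remaining case, $M(2r)$ equals the infimum in (3). Thus some $\rho$ satisfies $\kappa(\rho)/\eta+4r^2/\rho^2\le2M(2r)\le n/16$. Then $s\le\rho$ and $\kappa(s)\le\eta n/16$, so (13) gives $\|u_n-x^*\|\le r/2$. By (16), every $z$ lies in $S(x^*,r/2)$. So does $x$, which is a convex combination of these points. ∎

*Proof of Theorem 2(i).* Put $r_i=2^{1-i}D$. For $i=1,2,\dots$, as long as $r_i>\varepsilon$, let $x_i$ be the output of Algorithm 8 with input $(x_{i-1},r_i,\lceil32M(2r_i)\rceil,\eta)$. By Lemma 9 and induction, $\|x_i-x^*\|\le r_{i+1}$. The $i$th run costs at most
$$330M(2r_i)\le\frac{330}{\ln2}\int_{2r_i}^{4r_i}M(r)\frac{dr}r$$
calls. Summing over $i$ completes the proof. ∎

*Proof of Theorem 4(i).* Here $b=f-f^*$. Apply Lemma 7 with $X=H$, $u_0=x_0$ and $r=D$. One of $u_0,\dots,u_n$ then has error at most $s\,w(s,s)$, where $s=D/\sqrt n$, because $f(p)-f^*\le\langle Fp,p-x^*\rangle$.

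Next, put $\tau_0=Dn^{-3/2}$ and $w_0=w(2D,\tau_0)$. If $w_0=0$, then $x_0$ is optimal, and if $w_0=\infty$, the first run suffices. Otherwise, perform $n$ steps (7) from $x=z=x_0$, $A=0$, with $X=S(x_0,D)$ and $L=2w_0/\tau_0$. With $\tau=\|x'-y\|$,
$$f(x')-f(y)-\langle Fy,x'-y\rangle\le\langle Fx'-Fy,x'-y\rangle\le w_0\tau_0+w_0\tau^2/\tau_0 .$$
So (8) holds with $\delta=L\tau_0^2/2$. After $k$ steps we have $k^2/(4L)\le A\le k^2/L$. Summing (9), the final error is at most
$$\frac{4L}{n^2}\cdot\frac{D^2+n^3\tau_0^2}2=\frac{8Dw_0}{\sqrt n}.$$
Return the point with the smallest value of $f$ among $u_0,\dots,u_n$ and the final $x$. ∎

We now turn to the case in which none of $\eta,\kappa,D,\varepsilon$ is known. We search over restart schedules, in the spirit of [21]. Since $M$ is monotone, a harmonic schedule serves for all functions $\kappa$.

**Algorithm 10.** Enumerate the pairs of integers $(j,m)$ with $m\ge0$ in nondecreasing order of $(1+|j|)^22^m$. For each pair, start from $x_0$, and for $i=1,\dots,2^m$ let $x_i$ be the output of Algorithm 8 with input $(x_{i-1},2^{j+1-i},\lfloor2^m/i\rfloor,1)$. At every moment, report the output with the smallest value of $f$ so far.

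**Theorem 11.** *Consider a problem in $\mathcal P(\eta,\kappa,D)$ and let $0<\varepsilon\le D$. Put*
$$T=\Phi(\varepsilon,8D)+|\ln\eta|\ln(8D/\varepsilon),\qquad Y=(1+|\ln D|)^2\,T\ln T.$$
*After $O(Y\ln(2+Y))$ calls, with an absolute implied constant, all points reported by Algorithm 10 lie in $S(x^*,\varepsilon)$. In particular, they converge strongly to $x^*$.*

*Proof.* Take $j$ with $D\le2^j<2D$. Put $r_i=2^{j+1-i}$ and $N_i=32M(2r_i)+|\log_2\eta|$. Let $k\ge2$ be the first index with $2r_k\le\varepsilon$. The sequence $(N_i)$ is nonincreasing, and comparison with the integral gives $\sum_{i\le k}N_i\le2\sum_{i<k}N_i\le100T$. Hence $iN_i\le100T$ for $i\le k$.

Let $m\ge0$ be the least integer with $2^m\ge200(m+1)T$. Since $T>2$, we have $2^m=O(T\ln T)$. For $i\le k+m$ we have $iN_{\min(i,k)}\le100(m+1)T$, and therefore $\lfloor2^m/i\rfloor\ge N_{\min(i,k)}$. Thus Lemma 9 applies to the first $k+m$ runs for the pair $(j,m)$.

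We claim that its additional hypothesis holds for $i=k+m$. Let $R=2r_k$. The claim is clear if $M(R)=\sqrt{\kappa(R)/\eta}$. Otherwise, some $\rho$ satisfies $\kappa(\rho)/\eta+R^2/\rho^2\le2M(R)\le2^m$. Then $\rho\ge2^{-m}R=2r_i$, so
$$12\sqrt{\kappa(2r_i)/\eta}\le12\sqrt{2M(R)}\le N_k,$$
as claimed. Hence $f(x_{k+m})-f^*\le\eta\varepsilon^2/2$. By (5), every point reported afterwards lies in $S(x^*,\varepsilon)$.

A pair $(j',m')$ costs at most $10(1+m')2^{m'}$ calls. With $Z=(1+|j|)^22^m=O(Y)$, all pairs up to $(j,m)$ cost
$$O\Big(\sum_{j'\in\mathbb Z}\frac{Z\ln Z}{(1+|j'|)^2}\Big)=O(Z\ln Z).\qquad∎$$

Finally, we show that for a smooth level set the operations on $C$ can be avoided, as in [2]. Let $C=\{x:c(x)\le0\}$, where $c$ is convex and $\nabla c$ is $L_c$-Lipschitzian on $H$. We use the half-spaces
$$C(y)=\{v:\ c(y)+\langle\nabla c(y),v-y\rangle\le0\}\supset C.$$
Their use inside an accelerated method follows Zhang and Lan [22].

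**Theorem 12.** *Consider a problem in $\mathcal P(\eta,\kappa,D)$ with this $C$. Assume that $Fx^*+\lambda\nabla c(x^*)=0$ and $\lambda c(x^*)=0$ for some $\lambda\ge0$. Suppose that $\eta,\kappa,D$ and a number $\beta\ge\lambda L_c$ are known. Define $\bar M,\bar\Phi$ by (3) with $\bar\kappa=\kappa+\beta$ in place of $\kappa$. For $0<\varepsilon\le D$, a point of $S(x^*,\varepsilon)$ can be found in at most $48\bar\Phi(\varepsilon,4D)$ steps. Each step evaluates $F,c,\nabla c$ once and performs one projection or linear minimization involving only a half-space and a ball.*

*Proof.* It suffices to pass from $u\in S(x^*,r)$ to a point of $S(x^*,r/2)$ in $n=\lceil32\bar M(2r)\rceil$ steps, and then to sum as in the proof of Theorem 2(i).

If $n\ge12\sqrt{\bar\kappa(2r)/\eta}$, perform $n$ steps (7) from $x=z=u$, $A=0$, with $L=\bar\kappa(2r)$ and $X=C(y)\cap S(u,r)$. The function $\mathcal L=f+\lambda c$ is $\eta$-strongly convex, attains its minimum $f^*$ at $x^*$, and has an $L$-Lipschitzian gradient on $S(x^*,2r)$. So (10) holds for $\mathcal L$ and its linearization at $y$, with $\delta=0$. At $z'\in C(y)$ this linearization is at most $l(z')$. Hence (11) yields (9) for $\mathcal L$. The final point satisfies $\mathcal L(x)-f^*\le2Lr^2/n^2\le\eta r^2/8$, as required.

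Otherwise, perform $n$ steps (12) from $u_0=u$ with $X=C(u_k)$. Whenever $C(u_k)\cap S(u_k,s)$ is empty, set $u_{k+1}=P_{C(u_k)}u_k$; such a step also satisfies (14). The proof of Lemma 7 changes only in the last term of (15), where now
$$\langle Fx^*,u_{k+1}-x^*\rangle\ge-\lambda c(u_{k+1})\ge-\lambda L_cs^2/2.$$
So (13) holds with $\bar\kappa$, and $\|u_n-x^*\|\le r/2$ as in Lemma 9. ∎

## 4. Lower Bounds

In this section $H$ is infinite-dimensional, $C=H$ and $x_0=0$. Let $\Pi_k:\mathbb R^d\to\mathbb R^d$ set all coordinates after the $k$th to zero. We call $\psi:\mathbb R^d\to\mathbb R$ a *$\gamma$-chain* if, for every $k\ge1$,
$$|x_i|\le\gamma\ \text{ for all }i\ge k\quad\Longrightarrow\quad\psi(x)=\psi(\Pi_{k+1}x).\tag{17}$$
This property persists when $\gamma>0$ is decreased. The next lemma is a version of the random rotation argument of [23, 24].

**Lemma 13.** *Let $\psi$ be a continuously differentiable, $G$-Lipschitzian $\gamma$-chain on $\mathbb R^d$. Let $\sigma\in\{0,1\}$ and $\zeta,R_0>0$. For every randomized algorithm making at most $T\le d/2-1$ calls, there are a linear isometry $U:\mathbb R^d\to H$ and a differentiable function $g\ge\psi\circ U^*$ on $H$ with the following properties.*

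*(i) $g=\psi\circ U^*$ on $S(0,R_0)$, and $g$ is convex if $\psi$ is.*

*(ii) $\|\nabla g\|\le2G$, and $\|\nabla g(x)-\nabla g(y)\|\le\|\nabla\psi(U^*x)-\nabla\psi(U^*y)\|+\zeta\|x-y\|$.*

*(iii) Run the algorithm on $\frac\sigma2\|x\|^2+g(x)$. With probability at least $9/10$, its output $\hat x$ satisfies one of two alternatives: either $\|\hat x\|>R_0$ and $g(\hat x)\ge0$, or the last two coordinates of $U^*\hat x$ have modulus less than $\gamma$.*

*Proof.* Take $\beta\ge\max\{2|\psi(0)|,\,6GR_0,\,21G^2/\zeta\}$. Let $\chi$ vanish on $(-\infty,\beta]$, with $\chi'$ increasing linearly from $0$ to $1$ on $[\beta,2\beta]$ and equal to $1$ afterwards. For an isometry $U$ put
$$q(x)=2G\|x\|-\psi(U^*x),\qquad g_U(x)=\psi(U^*x)+\chi(q(x)).\tag{18}$$
We have $G\|x\|-\beta/2\le q(x)\le3G\|x\|+\beta/2$. Thus $g_U=\psi\circ U^*$ for $\|x\|\le\beta/(6G)$, while $g_U(x)=2G\|x\|-3\beta/2>0$ for $\|x\|\ge R:=3\beta/G$. The function $(a,a')\mapsto a+\chi(a'-a)$ is convex and nondecreasing in both variables. This gives (i).

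Moreover,
$$\nabla g_U(x)=(1-\theta(x))\,U\nabla\psi(U^*x)+2G\,\theta(x)e(x),$$
where $\theta=\chi'\circ q$ and $e(x)=x/\max\{\|x\|,\beta/(6G)\}$. Here $\theta$ takes values in $[0,1]$ and is $(3G/\beta)$-Lipschitzian, and $e$ is $(6G/\beta)$-Lipschitzian. This gives (ii), since $9G^2/\beta+12G^2/\beta\le\zeta$.

For (iii), choose the columns $u_1,\dots,u_d$ of $U$ as a uniformly random orthonormal system in a fixed $N$-dimensional subspace of $H$. Fix the random seed of the algorithm. We may assume that it makes exactly $T$ calls, and we regard its output as query number $T+1$.

Consider a simulated run in which the $k$th query $y_k$ is answered using (18) with $\psi\circ\Pi_{2k}$ in place of $\psi$. Then $y_k$ depends only on $u_1,\dots,u_{2k-2}$. Given these vectors, each $u_i$ with $i\ge2k-1$ is uniform on the unit sphere of a space of dimension at least $N-d$. By Chebyshev's inequality, outside an event of probability at most $d^2R^2/(\gamma^2(N-d))$, every $k\le T+1$ satisfies
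$$\|y_k\|>R\qquad\text{or}\qquad|\langle u_i,y_k\rangle|<\gamma\ \text{ for all }i\ge2k-1.\tag{19}$$
Take $N$ so large that this probability is at most $1/10$.

Under either alternative in (19), the simulated and true functions agree on a neighborhood of $y_k$; for the second alternative this is (17). So the two runs coincide whenever (19) holds for all $k$. As $2T+1\le d-1$, the conclusion of (iii) then holds. Averaging over the seed gives a fixed $U$ as required. ∎

We now construct the hard function for one scale. Let $K=10^6$, $\sigma\in\{0,1\}$ and $n\ge1$. For $y=(t,\xi)\in\mathbb R^n\times\mathbb R$ put
$$m(t)=\sqrt n\max_it_i,\qquad v=(n^{-1/2},\dots,n^{-1/2},1),$$
$$h(y)=\max_{1\le i\le n}\Big(100\sqrt n\,t_i-\frac in\Big),\qquad p(y)=100\,m(t)-40\xi-5,\qquad\ell(y)=\sigma\langle v,y\rangle-5.\tag{20}$$
Let $\varphi$ be the envelope of $\max\{p,\ell\}$ with parameter $Kn$. The algorithm will see $h$, the function $p$ will cover $h$ near the solution $-v$, and $\ell$ will take over very close to $-v$.

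The functions $h,p,\ell,\varphi$ are convex and $110\sqrt n$-Lipschitzian. By (20) and Lemma 6(ii),
$$100m-1\le h\le100m,\qquad\max\{p,\ell\}-1\le\varphi\le\max\{p,\ell\}.\tag{21}$$

**Lemma 14.** *(i) Let $1\le i\le n$, and suppose that $|t_i|,\dots,|t_n|,|\xi|\le2\cdot10^{-4}n^{-3/2}$. Then $\varphi(y)\le h(y)$, and the maximum defining $h(y)$ is attained among its first $i$ terms. If $i=1$, then also $h(y)\le0$.*

*(ii) If $\|y+v\|\le0.6$, then $\varphi(y)\ge h(y)+10$.*

*(iii) Let $\tilde\varphi$ be the envelope of $\varphi$ with parameter $Kn^2$. Then $\nabla\tilde\varphi$ is $Kn$-Lipschitzian and equals $\sigma v$ on $S(-v,1/(10\sqrt n))$. If $\sigma=0$, then $\tilde\varphi=-5$ on this ball.*

*Proof.* (i) We have $|100\sqrt n\,t_k|\le0.02/n$ for $k\ge i$, which gives both claims about $h$. Also $100m\ge-0.02$, so $\sigma m\le100m+0.02$. Since $\langle v,y\rangle\le m+\xi$, both $p(y)$ and $\ell(y)$ are at most $100m-4$. Now use (21).

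(ii) Here $\xi\le-0.4$, so $\varphi\ge p-1\ge100m+10\ge h+10$.

(iii) By Lemma 6(iv), $\tilde\varphi$ is the envelope of $\max\{p,\ell\}$ with a parameter in $[Kn/2,Kn]$. This gives the Lipschitz constant. On $S(-v,0.2/\sqrt n)$ we have $m\le-0.8$ and $\xi\ge-1.2$, so $p\le-37<-8\le\ell$ there. The set $B(x)$ in Lemma 6(iii) is a ball of radius at most $220/(K\sqrt n)<0.1/\sqrt n$. Hence $\tilde\varphi$ equals the envelope of $\ell$ on $S(-v,0.1/\sqrt n)$. ∎

Next we nest these functions. Fix integers $n_1,\dots,n_J\ge1$ and scales $a_j=4^{1-j}a_1>0$. For $y^j\in\mathbb R^{n_j+1}$, use (20) with $n=n_j$ to define
$$h_j(y^j)=a_j^2h(y^j/a_j),\qquad\varphi_j(y^j)=a_j^2\varphi(y^j/a_j),\qquad v^j=a_jv,$$
and scale $\tilde\varphi$ in the same way to get $\tilde\varphi_j$. Set $\Psi_{J+1}=0$ and
$$\Psi_j(y^j,\dots,y^J)=\max\big\{h_j(y^j),\ \varphi_j(y^j)+\Psi_{j+1}(y^{j+1},\dots,y^J)\big\}.\tag{22}$$
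The function $\Psi_1$ is convex on $\mathbb R^d$, where $d=\sum_j(n_j+1)$, and it is $110\sqrt{n_j}\,a_j$-Lipschitzian in the $j$th block. Let $\psi$ be its envelope with parameters $L_j=Kn_j^2$, and put $\bar x=-(v^1,\dots,v^J)$. The set in Lemma 6(iii) is now
$$B(x)=\{y:\ \|y^j-x^j\|\le1.1\cdot10^{-4}a_jn_j^{-3/2}\ \ \forall j\}.$$

**Lemma 15.** *(i) $\psi$ is a $\gamma$-chain for $\gamma\le5\cdot10^{-5}\min_ja_jn_j^{-3/2}$.*

*(ii) $\nabla\psi(\bar x)=-\sigma\bar x$, and $\psi=\sum_j\tilde\varphi_j$ near $\bar x$.*

*(iii) On $S(\bar x,r)$, the gradient $\nabla\psi$ is Lipschitzian with constant $\max_j\Lambda_j(r)$, where*
$$\Lambda_j(r)=\begin{cases}0,&r\le a_j/(10\sqrt{n_j}),\\ Kn_j,&a_j/(10\sqrt{n_j})<r\le a_j/2,\\ Kn_j^2,&r>a_j/2.\end{cases}$$

*Proof.* (i) Let $x$ satisfy the hypothesis of (17). Suppose first that coordinate $k$ is the coordinate $t_i$ of block $j$, and let $y\in B(x)$. Lemma 14(i) applies to $y^j/a_j$ with this $i$, and to each later block with $i=1$. Backward induction in (22) gives $\Psi_{j+1}\le0$ at $y$, and then $\Psi_j=h_j$ at $y$.

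Let $\Psi'$ be obtained from $\Psi_1$ by replacing $\Psi_j$ with the maximum of the first $i$ terms of $h_j$. Then $\Psi'$ is convex, has the same Lipschitz bounds in each block, and depends only on the first $k$ coordinates. Its envelope also depends only on these coordinates. We have shown that $\Psi'=\Psi_1$ on $B(x)$. The same holds on $B(\Pi_lx)$ for every $l\ge k$, since $\Pi_lx$ satisfies the same hypothesis. Lemma 6(iii) gives $\psi(x)=\psi(\Pi_lx)$ for all $l\ge k$.

If coordinate $k<d$ is the coordinate $\xi$ of a block, apply this conclusion with $k+1$ in place of $k$. For $k\ge d$ there is nothing to prove.

(ii) and (iii). Let $\|x-\bar x\|\le a_j/2$ and $y\in B(x)$. The part of $y-\bar x$ in blocks $j,\dots,J$ has norm at most $0.6a_j$. We have $\|v^k\|^2=2a_k^2$ and $\sum_{k>j}a_k^2\le a_j^2/15$. By (21) and (22), at $y$,
$$\Psi_{j+1}\ge\sum_{k>j}\big(\sigma\langle v^k,y^k\rangle-6a_k^2\big)\ge-\frac8{15}a_j^2-0.6\sqrt{\frac2{15}}\,a_j^2\ge-a_j^2.$$
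By Lemma 14(ii), the second entry attains the maximum in (22). This argument also applies to every index smaller than $j$. Hence $\Psi_1=\sum_{k\le j}\varphi_k+\Psi_{j+1}$ on $B(x)$. The summands depend on disjoint blocks, so Lemma 6(iii) yields
$$\psi=\sum_{k\le j}\tilde\varphi_k+\psi_{j+1}\qquad\text{on }S(\bar x,a_j/2),\tag{23}$$
where $\psi_{j+1}$ is the envelope of $\Psi_{j+1}$ and $\psi_{J+1}=0$.

Taking $j=J$ and using Lemma 14(iii) gives (ii). For (iii), if $r>a_1/2$, use Lemma 6(i). Otherwise, take the largest $j$ with $r\le a_j/2$. In (23), apply Lemma 14(iii) to the functions $\tilde\varphi_k$ and Lemma 6(i) to $\psi_{j+1}$. Since the blocks are disjoint, the maximum of the separate Lipschitz constants is a Lipschitz constant for $\nabla\psi$. ∎

*Proof of Theorem 2(ii).* Dividing $f$ by $\eta$, we may assume that $\eta=1$. Take $\sigma=1$, $a_1=D/2$ and
$$n_j=\big\lfloor M(a_j/2)/(5K)\big\rfloor.$$
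Let $J_0$ be the number of indices with $a_j>\varepsilon$. The sequence $(n_j)$ is nonincreasing. Let $J$ be the number of indices $j\le J_0$ with $n_j\ge1$, and let $d=\sum_{j\le J}(n_j+1)$. We claim that $2T+2>d$. This is trivial if $J=0$, so assume that $J\ge1$.

We first check that $\Lambda_j(r)\le\kappa(r)/4$ for all $j\le J$ and $r>0$. If $r>a_j/2$, then
$$\kappa(r)\ge M(a_j/2)^2\ge4Kn_j^2.$$
If $r>\rho:=a_j/(10\sqrt{n_j})$, then (3) gives $5Kn_j\le\kappa(\rho)+25n_j$, so $\kappa(r)\ge4Kn_j$.

Suppose that $2T+2\le d$. Apply Lemma 13 to $\psi$ with $R_0=2D$, $\zeta=1/2$, and $\gamma\le a_J-\varepsilon$ small enough for Lemma 15(i). The function $f=\frac12\|\cdot\|^2+g$ is $1$-strongly convex. Since $\|\bar x\|^2\le8D^2/15$, Lemma 15(ii) shows that its minimizer is $x^*=U\bar x\in S(0,D)$. On $S(x^*,r)$, its gradient has Lipschitz constant at most $3/2+\kappa(r)/4\le\kappa(r)$. Thus the problem belongs to $\mathcal P(1,\kappa,D)$.

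The last coordinate of $\bar x$ is $-a_J$, so both alternatives in Lemma 13(iii) imply $\|\hat x-x^*\|>\varepsilon$. This contradicts the assumed success probability and proves the claim. The intervals $[a_{j+1}/2,a_j/2]$, $j\le J_0$, cover $[\varepsilon,D/4]$. Therefore
$$2T+2\ge\sum_{j\le J_0}n_j\ge\frac{\Phi(\varepsilon,D/4)}{5K\ln4}-J_0.\tag{24}$$

It remains to show that $J_0=O(T+1)$. For this we use a simpler chain, modelled on [24]. Fix a smooth function $\omega:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,-1]$ and to $0$ on $[-1/4,\infty)$. For $Q\ge2$, let $\alpha_i=Q^{1-i}D/2$, and let $d'$ be the number of indices with $\alpha_i>\varepsilon$. Define
$$\psi_0(x)=\sum_{i=1}^{d'}10\alpha_i^2\,\omega\Big(\frac{x_{i-1}}{\alpha_{i-1}}\Big)\sin\frac{x_i/\alpha_i+1}{10},$$
where the factor $\omega$ is omitted for $i=1$. This function is Lipschitzian, and it is a $\gamma$-chain for $\gamma\le\alpha_{d'}/4$. Its gradient at $-(\alpha_i)_i$ is $(\alpha_i)_i$. Its Hessian is tridiagonal, with diagonal entries of modulus at most $1/10+O(Q^{-2})$ and off-diagonal entries $O(Q^{-1})$. Fix an absolute constant $Q$ for which the Hessian has norm at most $1/4$.

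If $2T+2\le d'$, apply Lemma 13 to $\psi_0$ with $R_0=2D$, $\zeta=1/12$ and $\gamma$ small. Then $\nabla g$ is $\frac13$-Lipschitzian. So $f=\frac32(\frac12\|\cdot\|^2+g)$ is $1$-strongly convex with a $2$-Lipschitzian gradient; the known factor $\frac32$ does not affect Lemma 13. Its minimizer $-U(\alpha_i)_i$ has norm at most $D$. Since $\kappa\ge2$, the problem belongs to the class, and we reach the same contradiction as before. Hence
$$2T+2>d'\ge\frac{\ln(D/(2\varepsilon))}{\ln Q}.$$
As $J_0\le1+\ln(D/(2\varepsilon))/\ln4$, we get $J_0=O(T+1)$, and (24) completes the proof. ∎

*Proof of Theorem 4(ii).* Use Lemma 15 with $\sigma=0$, $J=1$, $a_1=1$ and $n_1=2n+1$, so that $d=2n+2$. Put
$$r=D/4,\quad N=25n_1\le75n,\quad\tau_1=rN^{-1/2},\quad\tau_2=rN^{-3/2},\quad V=E(r,N)/K.$$
The function $E$ is nondecreasing in its first argument and nonincreasing in its second. So $V$ is finite and $V\ge10^{-6}E(D/4,75n)$. We may assume that $V>0$.

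After rescaling the queries and answers of the algorithm, apply Lemma 13 with $R_0=2$ and $\zeta=1$, and set $f(x)=Vg(2x/D)$. This convex function attains its minimum $-5V$ at $x^*=(D/2)U\bar x\in S(0,D)$.

Let $W=\min\{w(r,\tau_2),w(\tau_1,\tau_1)\}$, so that $2VK\sqrt{n_1}/D\le W$. By Lemmas 13 and 15(iii), $F$ vanishes on $S(x^*,\tau_1)$, and
$$\|Fx-Fy\|\le\begin{cases}W\min\{1,\|x-y\|/\tau_1\},&x,y\in S(x^*,r),\\ W\min\{1,\|x-y\|/\tau_2\},&x,y\in H.\end{cases}$$
The assumptions on $w$ give $w(s,\tau)\ge w(s',\tau')\min\{1,\tau/\tau'\}$ whenever $s\ge s'$. Hence the problem belongs to $\mathcal Q(w,D)$.

Under the first alternative of Lemma 13(iii), $f(\hat x)\ge0$. Under the second, the last term of $h$ is at least $-2$ at $U^*(2\hat x/D)$. Since $\psi\ge h-1$ by Lemma 6(ii), we get $f(\hat x)\ge-3V$. In both cases $f(\hat x)-f^*\ge2V$. ∎

*Proof of Corollary 3.* In (i), $M(r)\asymp1$ for $r\le1$. For $r\ge1$, the infimum in (3) is attained up to a constant at $\rho=r^{2/(p+2)}$, so $M(r)\asymp\min\{r^{p/2},r^{2p/(p+2)}\}$.

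In (ii), $M(r)=\sqrt{L_0/\eta}$ for $r\le\rho$. For $r>\rho$, $M(r)$ is the minimum displayed in the corollary, and $M(2r)\le4M(r)$.

In both cases the assumptions on $D$ give $\Phi(\varepsilon,D/4)\asymp\Phi(\varepsilon,4D)$. The claims follow from Theorem 2 by integration. ∎

We close with two remarks on the scope of these results. The hard operators above are globally Lipschitzian, so Theorem 2(ii) holds within the class of Theorem 1 even when $\kappa$ takes the value $\infty$. Also, the gap between $D/4$ and $4D$ in Theorem 2 changes $\Phi$ by at most $M(4D)\ln16$, independently of $\varepsilon$. This term can matter if $\kappa$ jumps sharply near $D$, and we do not determine the complexity more finely in that case.
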